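\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rF}{{\rm F}}
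\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\vecc}{\mathrm{vec}}

\begin{document}

\title{\LARGE A Short Proof of the Error Bounds for\\ Robust Sparse Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Frobenius and nuclear norm error bounds of Tan, Sun and Witten for sparse reduced rank regression under the Huber loss, when the noise has only a bounded $(1+\delta)$th moment.
The nuclear norm is removed at the outset by comparison with the entrywise $\ell_1$ norm.
What remains is one scalar exponential inequality and one integral along the segment from the true coefficient matrix to its estimate.
The argument uses no subdifferentials, singular subspaces or auxiliary estimators, and it treats all $\delta>0$ together.
It gives explicit constants and does not need the sample size assumption of the original theorem.
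We also make precise how the tuning parameters in that theorem must be chosen.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reduced rank regression explains many responses through a few linear combinations of the covariates \citep{izenman1975}.
Its least squares form is easily distorted by outlying observations \citep{she2017}, and it needs further structure when the covariates outnumber the samples.
\citet{tan2018} dealt with both difficulties by minimizing the Huber loss plus a nuclear norm penalty and an entrywise $\ell_1$ penalty.
Their main theorem bounds the estimation error in the Frobenius and nuclear norms, at a sub-Gaussian rate if the noise has finite variance and at a slower rate otherwise.
The work was later published as \citet{tan2023}; all our comparisons are with the 2018 version.

The proof in \citet{tan2018} has several layers.
It establishes a gradient bound, an $\ell_{1,1}$-cone property, a second cone property for the nuclear norm, and restricted strong convexity.
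It applies these to an auxiliary estimator, which is linked to the actual one by a lemma on Bregman divergences from \citet{sun2020}.
The nuclear norm bound then takes a separate argument on the tangent space of the set of low rank matrices.
We know of no shorter proof in the literature.
How much of this apparatus does the theorem require?

In this paper, we prove the theorem in about a page, with no supporting lemmas (Appendix~\ref{app:thm}).
Three observations make this possible.
First, the nuclear norm is at most the $\ell_{1,1}$ norm.
The nuclear penalty can therefore be charged to the same term as the noise, and the nuclear norm error bound follows at once from an $\ell_{1,1}$ error bound.
Second, the curvature of the loss is nonnegative along the whole segment from the truth to the estimate, and is bounded below on an initial part of it.
Integrating it gives one inequality, which contains the localization and both error bounds.
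Third, the Huber score satisfies an elementary exponential inequality that is valid for every moment order and for either sign of the covariate.

The tools have clear precedents.
The cone inequality is the usual one for the lasso \citep{bickel2009}.
\citet{huang2012} give the basic inequality for a general convex loss with an $\ell_1$ penalty, and bound its left side from below by integrating the Hessian along a segment; our deterministic step is closest to theirs.
Cutting off the integral does the job of the shrunken estimator used by \citet{buhlmann2011}, \citet{fan2018} and \citet{sun2020}.
Taking exponential moments of a truncated score is the method of \citet{catoni2012}, which \citet{sun2020} adapted to Huber regression with $1+\delta$ moments.
The dual form of our norm comparison appears in \citet{tan2018}, where it bounds the entries of a subgradient, but it is not applied there to the estimation error.
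Later analyses of penalized Huber regression include \citet{pan2021}, for random designs and finite variance, and \citet{dorsi2021}, for symmetric noise.
None of these results is invoked in our proofs.\\

\noindent\textbf{Notation:}
For a matrix $\Mb$, let $\|\Mb\|_{1,1}=\sum_{j,k}|M_{jk}|$ and $\|\Mb\|_{\infty,\infty}=\max_{j,k}|M_{jk}|$.
The Frobenius and nuclear norms are $\|\Mb\|_\rF$ and $\|\Mb\|_*$, and $\Mb_{\cdot k}$ is the $k$th column.
Given a set $\cS$ of index pairs, $\Mb_\cS$ agrees with $\Mb$ on $\cS$ and is zero elsewhere.
As in \citet{tan2018}, the symbols $\lesssim$ and $\gtrsim$ hide constants that do not depend on $n$.

\section{Robust Sparse Reduced Rank Regression}
\label{sec:model}

The data follow the model
\[
\Yb=\Xb\Ab^*+\Eb,
\]
where $\Xb\in\RR^{n\times p}$ is a fixed design with $\max_{i,j}|X_{ij}|\le 1$, and the rows of $\Eb\in\RR^{n\times q}$ are independent with mean zero.
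Entries within a row may be dependent.
The matrix $\Ab^*\in\RR^{p\times q}$ has rank $r$, and its left and right singular vectors have at most $s_u$ and $s_v$ nonzero entries, respectively.
Its support $\cS$ therefore has size $s\le rs_us_v$.
We take $pq\ge2$, since a claim with probability $1-(pq)^{-1}$ is otherwise empty.

\begin{definition}[{\sf Huber Loss}]
For $\tau>0$, the loss of \citet{huber1964} is $\ell_\tau(z)=z^2/2$ when $|z|\le\tau$, and $\ell_\tau(z)=\tau|z|-\tau^2/2$ when $|z|>\tau$.
Its derivative is $\ell_\tau'(z)=\tau\psi(z/\tau)$, where $\psi(u)=\max\{-1,\min(u,1)\}$.
\end{definition}

The estimator $\hA$ is any minimizer over $\RR^{p\times q}$ of $\cL_\tau(\Ab)+P(\Ab)$, where
\begin{equation}
\label{eq:objective}
\cL_\tau(\Ab)=\frac1n\sum_{i=1}^n\sum_{k=1}^q\ell_\tau\big\{(\Yb-\Xb\Ab)_{ik}\big\},
\qquad
P(\Ab)=\lambda\big(\|\Ab\|_*+\gamma\|\Ab\|_{1,1}\big).
\end{equation}

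\section{Statistical Theory}
\label{sec:theory}

The theorem rests on the two conditions used by \citet{tan2018}. The first concerns the noise.

\begin{condition}[{\sf Bounded Moments}]
\label{cond:moment}
For some $\delta>0$, we have $0<v_\delta=\max_{i,k}\EE|E_{ik}|^{1+\delta}<\infty$.
\end{condition}

\noindent Throughout, we write
\[
\alpha=\min(1+\delta,2),\qquad
v=v_\delta^{\alpha/(1+\delta)},\qquad
\lambda_\tau=\frac{v}{\tau^{\alpha-1}}+\frac{4\tau\log(pq)}{n}.
\]
Jensen's inequality gives $\EE|E_{ik}|^\alpha\le v$, and $v=v_\delta$ when $\delta\le1$.

The second condition concerns the Hessian $\Hb_\tau(\Ab)$ of $\cL_\tau$, whose quadratic form is
\begin{equation}
\label{eq:hessian}
Q(\Ab,\Ub)=\vecc(\Ub)^\T\Hb_\tau(\Ab)\vecc(\Ub)
=\frac1n\sum_{i,k}1\big\{|(\Yb-\Xb\Ab)_{ik}|\le\tau\big\}\,(\Xb\Ub)_{ik}^2\ \ge\ 0.
\end{equation}
Let $\cC(\xi)=\{\Ub\in\RR^{p\times q}:\|\Ub_{\cS^c}\|_{1,1}\le\xi\|\Ub_\cS\|_{1,1}\}$, and let $\kappa,\eta>0$.

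\begin{condition}[{\sf Localized Restricted Eigenvalue}]
\label{cond:lre}
We have $Q(\Ab,\Ub)\ge(\kappa/2)\|\Ub\|_\rF^2$ whenever $\Ub\in\cC(\xi)$ and $\|\Ab-\Ab^*\|_{1,1}\le\eta$.
\end{condition}

\noindent This is the lower half of the condition in \citet{tan2018}, with $\kappa$ standing for their $\kappa_{\mathrm{lower}}$. We do not need the upper half.

Condition~\ref{cond:lre} involves the noise, so it is an event.
It is a hypothesis of the main theorem, both here and in \citet{tan2018}.
For completeness, we also derive it from a condition on the design alone, which is implied by their condition on the Gram matrix.

\begin{condition}[{\sf Restricted Eigenvalue}]
\label{cond:re}
We have $\|\Xb\Ub\|_\rF^2/n\ge\kappa\|\Ub\|_\rF^2$ for all $\Ub\in\cC(\xi)$.
\end{condition}

\begin{lemma}
\label{lem:lre}
Suppose that Conditions~\ref{cond:moment} and~\ref{cond:re} hold and that $\tau\ge14(1+\xi)^2\lambda_\tau s/\kappa$.
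Then, with probability at least $1-(pq)^{-3}$, Condition~\ref{cond:lre} holds with $\eta=\tau/2$.
\end{lemma}

The main theorem follows. Its proof makes no use of Lemma~\ref{lem:lre}.

\begin{theorem}
\label{thm:main}
Suppose that Condition~\ref{cond:moment} holds. Let $\tau>0$, $\lambda\ge\lambda_\tau$, $\gamma>2$, and
\[
\xi\ge\frac{\gamma+2}{\gamma-2},\qquad \eta>\frac{2\gamma^2}{\gamma-2}\cdot\frac{\lambda s}{\kappa}.
\]
There is an event of probability at least $1-2(pq)^{-3}\ge1-(pq)^{-1}$ on which Condition~\ref{cond:lre} implies that every minimizer $\hA$ satisfies
\begin{equation}
\label{eq:bounds}
\|\hA-\Ab^*\|_\rF\le4\gamma\,\frac{\lambda\sqrt s}{\kappa},\qquad
\|\hA-\Ab^*\|_*\le\|\hA-\Ab^*\|_{1,1}\le\frac{2\gamma^2}{\gamma-2}\cdot\frac{\lambda s}{\kappa}.
\end{equation}
In particular, for any constants $c_1>0$ and $c_2\ge4c_1+c_1^{1-\alpha}v/v_\delta$, we may take
\begin{equation}
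\label{eq:tuning}
\tau=c_1\bigg\{\frac{nv_\delta}{\log(pq)}\bigg\}^{1/\alpha},\qquad
\lambda=c_2\,v_\delta^{1/\alpha}\bigg\{\frac{\log(pq)}{n}\bigg\}^{1-1/\alpha},
\end{equation}
and then, with implied constants depending only on $\gamma$ and $c_2$,
\begin{equation}
\label{eq:rates}
\begin{split}
\|\hA-\Ab^*\|_\rF&\lesssim\kappa^{-1}v_\delta^{1/\min(1+\delta,2)}\sqrt{rs_us_v}\,
\bigg\{\frac{\log(pq)}{n}\bigg\}^{\min\{\delta/(1+\delta),1/2\}},\\
\|\hA-\Ab^*\|_*&\lesssim\kappa^{-1}v_\delta^{1/\min(1+\delta,2)}\,rs_us_v\,
\bigg\{\frac{\log(pq)}{n}\bigg\}^{\min\{\delta/(1+\delta),1/2\}}.
\end{split}
\end{equation}
\end{theorem}

The bounds \eqref{eq:rates} are the conclusion of the main theorem of \citet{tan2018}.
They assume $\gamma>2.5$ and $\xi=(2\gamma+5)/(2\gamma-5)$, which exceeds $(\gamma+2)/(\gamma-2)$.
They assume $\eta\gtrsim\lambda s/\kappa$, and their proof needs the constant $4\gamma(8\gamma^2+20\gamma)/(2\gamma-5)^2$, which exceeds ours.
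They also assume $n>Cs^2\log(pq)$, which we do not use.
If one prefers to condition on the event that Condition~\ref{cond:lre} holds, and that event has probability at least $1/2$, then the conditional failure probability is at most $4(pq)^{-3}\le(pq)^{-1}$.

One point of wording needs care.
The original statement writes the two choices in \eqref{eq:tuning} with $\gtrsim$.
They have to be read as fixing the orders of $\tau$ and $\lambda$, because \eqref{eq:rates} is false if either parameter may be arbitrarily large.
The bounds \eqref{eq:bounds} remain valid for such larger values, provided that $\lambda\ge\lambda_\tau$.
Also, $v/v_\delta\le1$ unless $\delta>1$ and $v_\delta<1$.
In that case $c_2$ depends on $v_\delta$, which the convention on $\lesssim$ permits and which cannot be avoided.
Appendix~\ref{app:examples} gives an example for each of these claims.

Finally, \eqref{eq:tuning} gives $\lambda/\tau=(c_2/c_1)\log(pq)/n$.
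Take $\xi=(\gamma+2)/(\gamma-2)$ and $\eta=\tau/2$.
The requirement on $\tau$ in Lemma~\ref{lem:lre} and the requirement on $\eta$ in Theorem~\ref{thm:main} then both hold once
\[
n\ge C(\gamma,c_1,c_2)\,\kappa^{-1}s\log(pq).
\]
For such $n$, Conditions~\ref{cond:moment} and~\ref{cond:re} alone give \eqref{eq:rates} with probability at least $1-3(pq)^{-3}\ge1-(pq)^{-1}$.
The fixed design results of \citet{tan2018} and \citet{sun2020} ask for $s^2$ in place of $s$.
Linear dependence on $s$ is known for the Huber lasso with random designs \citep{sun2020,pan2021}.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:compare} shows what has become of each part of the original proof.

\begin{table}[!ht]
\small
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.52\textwidth}p{0.38\textwidth}}
\toprule
\citet{tan2018} & Appendix~\ref{app:thm}\\
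\midrule
Gradient lemma, with cases for $\delta$ and the sign of $X_{ij}$ & The scalar inequality \eqref{eq:scalar}\\[3pt]
$\ell_{1,1}$-cone lemma, and a second subgradient calculation for the Bregman divergence & The single inequality \eqref{eq:basic}\\[3pt]
Restricted strong convexity lemma, auxiliary estimator, and a cited scaling lemma & Restricting the integral in \eqref{eq:basic} to $[0,\theta]$\\[3pt]
Nuclear norm subdifferential, nuclear cone lemma, and tangent space decomposition & Not needed, as $\|\cdot\|_*\le\|\cdot\|_{1,1}$\\
\bottomrule
\end{tabular}
\end{table}

The short proof also explains the form of the rates.
It uses only two properties of the nuclear penalty: it is convex, and it is $1$-Lipschitz with respect to $\|\cdot\|_{1,1}$.
Theorem~\ref{thm:main} therefore holds with any other such function in place of $\|\Ab\|_*$ in \eqref{eq:objective}, including zero.
The rank enters only through $s\le rs_us_v$, which is why the bounds involve $rs_us_v$ rather than the number of free parameters, roughly $r(s_u+s_v)$.
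A gain from low rank would have to come from a different argument, and we do not answer the following question.
\begin{quote}
{\it When $\gamma$ is small, so that the nuclear penalty is no longer a perturbation of the $\ell_{1,1}$ penalty, what are the sharp error bounds under Condition~\ref{cond:moment}?}
\end{quote}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:lre}}
\label{app:lem}

As in \citet{sun2020} and \citet{tan2018}, we discard the observations with large noise.
Counting them by a Chernoff bound, rather than by Hoeffding's inequality, saves the factor $s$.

\begin{proof}
Let $N_k$ be the number of indices $i$ with $|E_{ik}|>\tau/2$.
Markov's inequality gives $\PP(|E_{ik}|>\tau/2)\le4v\tau^{-\alpha}$, so
\[
\EE e^{N_k}\le\{1+4(e-1)v\tau^{-\alpha}\}^n\le\exp(7nv\tau^{-\alpha}).
\]
Hence $\max_kN_k\le7n\lambda_\tau/\tau$, except with probability at most $q(pq)^{-28}\le(pq)^{-3}$.

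On this event, let $\|\Ab-\Ab^*\|_{1,1}\le\tau/2$ and $\Ub\in\cC(\xi)$.
The entries of $\Xb(\Ab-\Ab^*)$ are at most $\tau/2$ in absolute value, so the indicator in \eqref{eq:hessian} vanishes for at most $N_k$ terms in column $k$.
Moreover, $|(\Xb\Ub)_{ik}|\le\|\Ub_{\cdot k}\|_1$ and
$\sum_k\|\Ub_{\cdot k}\|_1^2\le\|\Ub\|_{1,1}^2\le(1+\xi)^2s\|\Ub\|_\rF^2$.
Therefore
\[
Q(\Ab,\Ub)\ge\frac{\|\Xb\Ub\|_\rF^2}{n}-\sum_{k=1}^q\frac{N_k}{n}\|\Ub_{\cdot k}\|_1^2
\ge\bigg\{\kappa-\frac{7(1+\xi)^2\lambda_\tau s}{\tau}\bigg\}\|\Ub\|_\rF^2
\ge\frac\kappa2\|\Ub\|_\rF^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
\textbf{Upper bound on the gradient:}
Let $|x|\le1$ and $u\in\RR$.
We have $e^z\le1+z+z^2$ for $|z|\le1$, and $|u-\psi(u)|+\psi(u)^2=\min(u^2,|u|)\le|u|^\alpha$. Thus
\begin{equation}
\label{eq:scalar}
e^{x\psi(u)}\le1+x\psi(u)+\psi(u)^2\le1+xu+|u|^\alpha.
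\end{equation}
Since $\EE E_{ik}=0$, this gives $\EE\exp\{\pm X_{ij}\psi(E_{ik}/\tau)\}\le1+v\tau^{-\alpha}\le\exp(v\tau^{-\alpha})$.
The $(j,k)$ entry of $\nabla\cL_\tau(\Ab^*)$ is $G_{jk}=-(\tau/n)\sum_iX_{ij}\psi(E_{ik}/\tau)$.
By independence of the rows, Markov's inequality and $\lambda\ge\lambda_\tau$,
\[
\PP(\pm G_{jk}>\lambda)\le\exp(nv\tau^{-\alpha}-n\lambda/\tau)\le(pq)^{-4}.
\]
So the event $\cE=\{\|\nabla\cL_\tau(\Ab^*)\|_{\infty,\infty}\le\lambda\}$ has probability at least $1-2(pq)^{-3}$.

\medskip
\noindent\textbf{Upper bounds under both norms:}
Suppose that $\cE$ and Condition~\ref{cond:lre} hold.
Put $\bDelta=\hA-\Ab^*$, which we may assume is nonzero, and $\varphi(t)=\cL_\tau(\Ab^*+t\bDelta)$.
The derivative $\varphi'$ is continuous and piecewise linear, and $\varphi''(t)=Q(\Ab^*+t\bDelta,\bDelta)\ge0$ for all but finitely many $t$.

On $\cE$, we have $-\varphi'(0)\le\lambda\|\bDelta\|_{1,1}$.
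Optimality of $\hA$ and convexity of $P$ give
$\varphi(1)-\varphi(t)\le(1-t)\{P(\Ab^*)-P(\hA)\}$ for $0\le t<1$, so $\varphi'(1)\le P(\Ab^*)-P(\hA)$.
The triangle inequality gives
\[
\|\Ab^*\|_*-\|\hA\|_*\le\|\bDelta\|_*\le\|\bDelta\|_{1,1},\qquad
\|\Ab^*\|_{1,1}-\|\hA\|_{1,1}\le\|\bDelta_\cS\|_{1,1}-\|\bDelta_{\cS^c}\|_{1,1},
\]
where $\|\bDelta\|_*\le\|\bDelta\|_{1,1}$ follows by writing $\bDelta$ as a sum of matrices with one nonzero entry each.
Adding these bounds,
\begin{equation}
\label{eq:basic}
\int_0^1\varphi''(t)\,dt=\varphi'(1)-\varphi'(0)
\le2\gamma\lambda\|\bDelta_\cS\|_{1,1}-(\gamma-2)\lambda\|\bDelta\|_{1,1}.
\end{equation}

The left side is nonnegative, so $(\gamma-2)\|\bDelta_{\cS^c}\|_{1,1}\le(\gamma+2)\|\bDelta_\cS\|_{1,1}$ and $\bDelta\in\cC(\xi)$.
By Condition~\ref{cond:lre}, the integrand is then at least $(\kappa/2)\|\bDelta\|_\rF^2$ on $[0,\theta]$, where $\theta=\min(1,\eta/\|\bDelta\|_{1,1})$.
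We drop the rest of the integral and use $\|\bDelta_\cS\|_{1,1}\le\sqrt s\,\|\bDelta\|_\rF$, followed by $2ab\le a^2+b^2$, to get
\begin{equation}
\label{eq:key}
\frac{\kappa\theta}{2}\|\bDelta\|_\rF^2+(\gamma-2)\lambda\|\bDelta\|_{1,1}
\ \le\ 2\gamma\lambda\sqrt s\,\|\bDelta\|_\rF
\ \le\ \frac{\kappa\theta}{2}\|\bDelta\|_\rF^2+\frac{2\gamma^2\lambda^2s}{\kappa\theta}.
\end{equation}
Comparing the two ends of \eqref{eq:key} yields
\[
\min\big(\|\bDelta\|_{1,1},\eta\big)=\theta\|\bDelta\|_{1,1}\le\frac{2\gamma^2}{\gamma-2}\cdot\frac{\lambda s}{\kappa}<\eta.
\]
Hence $\theta=1$, and the $\ell_{1,1}$ and nuclear norm bounds in \eqref{eq:bounds} hold.
The first inequality in \eqref{eq:key} now gives $\|\bDelta\|_\rF\le4\gamma\lambda\sqrt s/\kappa$.

For the choice \eqref{eq:tuning}, substitution shows that $\lambda_\tau=(4c_1+c_1^{1-\alpha}v/v_\delta)\lambda/c_2\le\lambda$.
Then \eqref{eq:rates} follows from \eqref{eq:bounds}, because $s\le rs_us_v$ and $1-1/\alpha=\min\{\delta/(1+\delta),1/2\}$.
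\end{proof}

\section{Examples on the Tuning Parameters}
\label{app:examples}

These examples justify the reading of the original statement given in Section~\ref{sec:theory}. They play no part in the proof.

Fix $\gamma>2.5$. Let $p=1$, let $\Xb$ be a column of ones, and let $\Ab^*=(1,0,\ldots,0)$, so that $r=s_u=s_v=s=1$.
Write $\bar\Eb$ for the row of column means of $\Eb$.
In each example below, $\tau/\lambda\to\infty$ and $\log(pq)/n\to0$, and $\tau\ge4\|\Eb\|_{\infty,\infty}$ for large $n$.
Condition~\ref{cond:lre} then holds surely with $\kappa=1$, $\eta=\tau/2$ and any $\xi$, since the Hessian is the identity on that neighborhood.
The original assumptions on $\eta$ and $n$ also hold for large $n$.

Let $\tA$ minimize $\frac12\|\Ab-\Ab^*-\bar\Eb\|_\rF^2+P(\Ab)$.
Since $P$ is $(1+\gamma)\lambda$-Lipschitz in each entry,
\begin{equation}
\label{eq:example}
\|\tA-\Ab^*-\bar\Eb\|_{\infty,\infty}\le(1+\gamma)\lambda.
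\end{equation}
For large $n$, every residual at $\tA$ is therefore smaller than $\tau$ in absolute value.
Near $\tA$, the convex function $\cL_\tau+P$ then differs from this strictly convex objective by a constant, so $\hA=\tA$.

\medskip
\noindent\textbf{Large $\lambda$:}
Let $q=2$ and let the $E_{ik}$ be independent random signs. Take $\tau$ as in \eqref{eq:tuning} and $\lambda=1$.
Then $\|\Ab^*+\bar\Eb\|_{\infty,\infty}\le2<\gamma\lambda$, which forces $\hA=\mathbf 0$.
The error equals one, whereas the bounds in \eqref{eq:rates} tend to zero.

\medskip
\noindent\textbf{Large $\tau$:}
Let $\delta=1$ and $q=n^2$. Let the $E_{ik}$ be independent, equal to $\pm n$ with probability $1/(2n^2)$ each and to zero otherwise, so that $v_\delta=1$.
Take $\lambda$ as in \eqref{eq:tuning} and $\tau=4n$.
A given column has exactly one nonzero entry with probability at least $1/(2n)$.
Hence $\|\bar\Eb\|_{\infty,\infty}\ge1$ with probability at least $1-e^{-n/2}$.
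By \eqref{eq:example}, the error is then at least $1-(1+\gamma)\lambda\to1$, and \eqref{eq:rates} fails again.

\medskip
\noindent\textbf{Small $v_\delta$ with $\delta>1$:}
Let $q=2$ and let the $E_{ik}$ be independent random signs times $\sigma$, so that $v_\delta=\sigma^{1+\delta}$.
Suppose that the constants in \eqref{eq:tuning} and \eqref{eq:rates} were free of $\sigma$.
By \eqref{eq:example}, we would have $\sqrt n\,|\bar E_1|/\sigma\le C\sigma^{(\delta-1)/2}$ with probability at least $1/2$ for all large $n$, where $C$ is free of $\sigma$.
For small fixed $\sigma$, this contradicts the central limit theorem.

\end{document}
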